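# THE CRITICAL DEGREE OF PLANTED MODEL RB: A SHARP LOCAL-GLOBAL TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hidden solution can change the satisfiability of a random constraint system without changing the law of any single constraint. We ask how many constraints a statistic must combine to see such a solution. For planted Model RB, recent work shows that logarithmic degree is insufficient when a pairwise signal $\Lambda_2$ vanishes. We determine the required degree, including its leading constant. With $n$ variables and $m$ constraints of arity $k$, above the satisfiability threshold and with $\Lambda_2$ bounded, it is
$$(\kappa+o(1))\left(\frac{(n\log n)^k}{m}\right)^{1/(k-1)},$$
where $\kappa$ solves an explicit three-variable optimization problem. Below this degree, even sums of arbitrary functions of that many relation tables fail to separate the two distributions strongly. They also fail to separate them weakly if $\Lambda_2\to0$. Above it, we construct a polynomial that converges in mean square to the class label. At the classical density $m\sim rn\log n$, the critical degree is an explicit positive fraction of $m$.

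## 1 INTRODUCTION

A statistic built from local observations is limited by the number of observations that each of its terms can combine. Model RB (Xu & Li, 2000) and its planted version (Xu et al., 2007) make this limitation measurable. Above a critical density $r_{\rm cr}$, satisfiability tells the two models apart, yet one constraint carries no information about the label.

Anonymous (2026) computed the strength $\Lambda_2$ of the signal carried by constraint pairs. Their main theorem (Theorem 3.8) concerns domains of size $n^\alpha$ with $1/k<\alpha<1$. It states that $\Lambda_2\to0$ makes all polynomials of degree $O(\log n)$ uninformative. It does not say at which degree the planted solution becomes visible.

Consider the parameters of their case study, $k=2$, $\alpha=0.6$, tightness $p=1/2$ and density $2r_{\rm cr}$, and let $n$ grow. Slightly more than half of the variables already span an unsatisfiable null subinstance. Counting its solutions takes degree about $m/4$. The true transition turns out to lie far from both $\log n$ and $m/4$: it occurs at approximately $0.095\,m$.

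Locating this transition involves three questions: (i) up to which degree is there no signal on a *typical* scope hypergraph; (ii) can the first signal beyond that degree be extracted with small variance under *both* distributions; and (iii) does the usual low-degree norm predict the answer? Related work on Boolean parity constraints determines the analogous tradeoff up to constant factors (Schmidhuber & Hastings, 2026). At the level of the leading constant, the three questions require different arguments.

In this paper, we first bound the likelihood ratio conditionally on the scopes. We then match the bound with two constructions. At polynomially large densities, we average over unusually dense subinstances. At lower densities, we use one subinstance and reweight its solutions so that their total weight is close to one. Our contributions are the following.

- We raise the invisible degree from $O(\log n)$ to a power of $n$, and to order $n\log n$ at fixed density. The bound covers every $\alpha>1/k$ and a larger class of statistics.
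- We construct separating polynomials whose degree matches this bound within a factor $1+o(1)$.
- We find the threshold of the unconditioned low-degree norm at diverging density, and determine exactly when it underestimates the critical degree.

## 2 Problem Setup and Preliminaries

### 2.1 Finite Model RB

An instance has $n$ variables with domain $[q]$ and $m$ constraints. Constraint $a$ consists of a scope $S_a\in\binom{[n]}k$ and a table $R_a\subseteq[q]^k$ of exactly $s$ allowed tuples. Put
$$N=q^k,\qquad \rho=s/N,\qquad \omega_n=(1-\rho)/\rho,\qquad r_n=m/(n\log n).$$

**Assumption 1** (Growth). The parameters $k\ge2$, $\alpha>1/k$ and $p\in(0,1)$ are fixed, and
$$q\sim n^\alpha,\qquad 1-\rho\to p,\qquad r_n\to r\in(0,\infty],\qquad r_n=n^{(k-1)\beta+o(1)}$$
for some $\beta\in[0,1)$.

This assumption holds throughout. Classical Model RB has $r<\infty$, and hence $\beta=0$. We write $\omega=p/(1-p)$ and $r_{\rm cr}=\alpha/[-\log(1-p)]$.

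### 2.2 Null and planted distributions

**Definition 2.1** (The two hypotheses). Under both laws the scopes $S=(S_a)_{a\le m}$ are independent and uniform. Under $\mathbb P_0$, the tables are independent and uniform. Under $\mathbb P_1$, an unobserved $\sigma^*\in[q]^n$ is drawn uniformly, and the tables are independent and uniform subject to $\sigma^*_{S_a}\in R_a$.

The pairwise signal of Anonymous (2026) is
$$\Lambda_2=\binom m2\frac{\omega_n^2\,\mathbb E\big[q^{|S_1\cap S_2|}-1\big]}{(N-1)^2}\asymp\frac{m^2}{N^2}\left(\frac qn+\frac{q^k}{n^k}\right).\tag{1}$$
It tends to zero when $r<\infty$. Moreover, $\Lambda_2=O(1)$ implies $\beta<\alpha$. This is automatic for $\alpha\ge1$, and for $\alpha<1$ Eq. (1) gives $(k-1)(\alpha-\beta)\ge(1-\alpha)/2$.

### 2.3 Statistics, separation, and low-degree projection

Let $\mathcal H_{\le D}$ be the polynomials of degree at most $D$ in the indicators $Y_{a,z}=\mathbf 1\{z\in R_a\}$. Let $\mathcal J_{\le D}\supseteq\mathcal H_{\le D}$ be the sums of functions that each depend on at most $D$ tables. In both classes, dependence on $S$ is unrestricted. The first class is that of Anonymous (2026). The second is the class of coordinate degree $D$ (Kunisky, 2024), with tables as coordinates.

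**Definition 2.2** (Separation; Bandeira et al., 2022). A sequence of statistics with $\mathbb E_1f\ne\mathbb E_0f$ separates *strongly* if
$$\sqrt{\max\{\operatorname{Var}_0f,\operatorname{Var}_1f\}}=o\big(|\mathbb E_1f-\mathbb E_0f|\big).$$
It separates *weakly* if this holds with $O$ in place of $o$.

Let $L=d\mathbb P_1/d\mathbb P_0$, and let $L_{\le D}$ be its orthogonal projection onto $\mathcal H_{\le D}$ in $L^2(\mathbb P_0)$. We distinguish the conditional and unconditioned squared norms
$$\mathcal N_D(S)=\mathbb E_0[L_{\le D}^2\mid S],\qquad \|L_{\le D}\|_2^2=\mathbb E\,\mathcal N_D(S).$$

## 3 The Critical Degree of the Global Witness

This section states the results. Their proofs are in Appendix C.

### 3.1 The scale and the constant

The relevant numbers of variables and constraints are
$$v_0=n\,r_n^{-1/(k-1)}=n^{1-\beta+o(1)},\qquad \Delta_n=v_0\log n=\left(\frac{(n\log n)^k}{m}\right)^{1/(k-1)}.\tag{2}$$
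Define
$$I(u)=u\log u-u+1,\qquad \psi(\theta)=\theta\log\frac\omega\theta-(1-\theta)\log(1-\theta).$$
The function $\psi$ increases on $[0,p]$ to its maximum $\psi(p)=-\log(1-p)$.

**Definition 3.1** (Critical constant). A triple $(\lambda,u,\theta)\in(0,\infty)\times[1,\infty)\times[0,1]$ is *admissible* if
$$\lambda\le r,\qquad \lambda I(u)\le\beta,\qquad \Phi(\lambda,u,\theta):=\beta-\lambda I(u)+\lambda u\psi(\theta)\ge\alpha.\tag{3}$$
Its *cost* is $\theta u\lambda^{k/(k-1)}$. Let $\kappa$ be the infimum of the costs of admissible triples, with $\inf\varnothing=\infty$.

A set of $v=\lambda^{1/(k-1)}v_0$ variables typically contains about $\lambda v\log n$ scopes. Roughly $n^{(\beta-\lambda I(u))v}$ sets contain $u$ times as many, and the second condition requires that such sets exist. Products of a fraction $\theta$ of their constraints have degree $\theta u\lambda^{k/(k-1)}\Delta_n$. The last condition says that these products carry enough signal to overcome the $q^v$ possible assignments.

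### 3.2 A sharp transition in degree

**Theorem 3.2** (Critical degree). Suppose $\Lambda_2=O(1)$, and fix $\kappa'\in(0,\infty)$.

1. If $\kappa'<\kappa$ and $D\le\kappa'\Delta_n$, no statistic in $\mathcal J_{\le D}$ separates strongly. If also $\Lambda_2\to0$, then $\mathcal N_D(S)\to1$ in probability, and no statistic in $\mathcal J_{\le D}$ separates weakly.
2. If $r>r_{\rm cr}$, then $0<\kappa<\infty$. For $\kappa'>\kappa$, there is $f\in\mathcal H_{\le\kappa'\Delta_n}$ with
$$\mathbb E_0f^2\to0,\qquad \mathbb E_1(f-1)^2\to0.\tag{4}$$

The hypothesis on $\Lambda_2$ cannot be relaxed.

**Proposition 3.3** (Diverging pairwise signal). If $\Lambda_2\to\infty$, then $L_{\le2}$ separates strongly.

Above $r_{\rm cr}$, the least degree of strong separation is therefore $(\kappa+o(1))\Delta_n$ when $\Lambda_2$ is bounded. It drops to two when $\Lambda_2\to\infty$.

### 3.3 Explicit values and the satisfiability threshold

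Set
$$b=\omega e^{1-k},\qquad \kappa_0=e\left(\frac{\alpha-\beta}{k}\right)^{k/(k-1)}\omega^{-1/(k-1)},\qquad \beta_0=\frac{\alpha I(1+b)}{kb+I(1+b)}.$$

**Proposition 3.4** (Values of the constant). Suppose $\beta<\alpha$. Then $\kappa\ge\kappa_0$, with equality exactly when $\beta\ge\beta_0$. If $\beta=0$ and $r>r_{\rm cr}$, then
$$\kappa=\inf\left\{\theta\left(\frac{\alpha}{\psi(\theta)}\right)^{k/(k-1)}:0<\theta\le p,\ \psi(\theta)\ge\frac\alpha r\right\}.\tag{5}$$

**Corollary 3.5** (Fixed density). For $r_{\rm cr}<r<\infty$, both weak and strong separation have critical degree $(\kappa r^{-k/(k-1)}+o(1))\,m$. For $r<r_{\rm cr}$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.

The critical fraction of $m$ tends to $p$ as $r\downarrow r_{\rm cr}$. In the introductory example, Eq. (5) gives $\theta\approx0.24$ and $\kappa\approx0.790\,\alpha^2$. The last assertion also implies that null instances below $r_{\rm cr}$ are satisfiable with high probability, without the classical condition $k\ge1/(1-p)$.

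### 3.4 The unconditioned norm

**Theorem 3.6** (Threshold of the unconditioned norm). Suppose $\Lambda_2\to0$. If $D\le\kappa'\Delta_n$ for a fixed $\kappa'<\kappa_0$, then $\|L_{\le D}\|_2^2=1+o(1)$. If $r=\infty$ and $D\ge\kappa'\Delta_n$ for a fixed $\kappa'>\kappa_0$, then $\|L_{\le D}\|_2^2\to\infty$.

This contains the logarithmic-degree bound of Anonymous (2026). Indeed, the norm is nondecreasing in $m$, so one may assume $m\ge n\log n$ and pass to subsequences satisfying Assumption 1.

When $r=\infty$ and $\beta<\beta_0$, we have $\kappa_0<\kappa$. Between these two constants the norm diverges, although weak separation is impossible. The divergence comes from rare scope configurations.

## 4 Conclusion

We have determined to first order the degree at which statistics separate planted from null Model RB. The answer balances the number of dense subinstances against the evidence in their tables. Our results concern separation by means and variances, and make no claim about running time or trained graph networks. The upper bound at $r=r_{\rm cr}$ and the width of the transition remain open.

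# Appendix

## A NOTATION

Constants $C$ may change between lines and depend on the fixed parameters. Inequalities are asserted for sufficiently large $n$. "With high probability" means with probability $1-o(1)$.

| Notation | Description |
|---|---|
| $\mu=n/q$ | Mean number of agreements between two uniform assignments |
| $m(U)$ | Number of constraints with scope inside $U\subseteq[n]$ |
| $V(A)$ | Union of the scopes of the constraints in $A\subseteq[m]$ |
| $A(W)$ | Constraints of $A$ whose scopes meet $W\subseteq[n]$ |
| $h_{a,z}$ | $(Y_{a,z}-\rho)/(1-\rho)$, with values in $\{1,-1/\omega_n\}$ |
| $h_A(\sigma)$ | $\prod_{a\in A}h_{a,\sigma_{S_a}}$ |

We repeatedly use $m(v/n)^k=(v/v_0)^{k-1}v\log n$. When $\Lambda_2=O(1)$, Eq. (1) also gives
$$m/N=O(\sqrt\mu),\qquad \mu/v_0=n^{-(\alpha-\beta)+o(1)},\qquad \alpha>\beta.\tag{A.1}$$

## B BACKGROUND

### B.1 Block expansion

We recall the expansion of Anonymous (2026, Lemmas C.4–C.5 and Theorem 3.2). Put $g_{a,z}=Y_{a,z}/\rho-1$. Expanding $L=\mathbb E_\sigma\prod_a(1+g_{a,\sigma_{S_a}})$ gives
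$$L=\sum_{A\subseteq[m]}L_A,\qquad L_A=\mathbb E_\sigma\prod_{a\in A}g_{a,\sigma_{S_a}}.$$
The polynomial $L_A$ has null mean zero in each table of $A$ separately. It is therefore orthogonal to every function that omits one of these tables. Hence $L_{\le D}=\sum_{|A|\le D}L_A$, and this is also the projection onto $\mathcal J_{\le D}$.

The covariance $\mathbb E_0[g_{a,z}g_{a,z'}]$ is $\omega_n$ if $z=z'$ and $-\omega_n/(N-1)$ otherwise. Let $U$ be the agreement set of two uniform assignments. Set $c_a(U)=\omega_n$ if $S_a\subseteq U$, and $c_a(U)=-\omega_n/(N-1)$ otherwise. Then $\mathcal N_D=\sum_{t\le D}\nu_t$, where
$$\nu_t(S):=\sum_{|A|=t}\mathbb E_0[L_A^2\mid S]=\mathbb E_U\sum_{|A|=t}\prod_{a\in A}c_a(U)\ge0.\tag{B.1}$$
Averaging over the scopes, with $H\sim\operatorname{Bin}(n,1/q)$, gives
$$\mathbb E\nu_t=\binom mt\mathbb E\gamma_H^t,\qquad \gamma_H=\omega_n\frac{N(H)_k/(n)_k-1}{N-1}.\tag{B.2}$$
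In particular, $\nu_0=1$, $\nu_1=0$ and $\mathbb E\nu_2=\Lambda_2$.

### B.2 Concentration

Besides the Chernoff and Bernstein inequalities, we use the following result.

**Theorem B.1** (Talagrand's inequality; Alon & Spencer, 2008, Theorem 7.7.1). Let $\Gamma$ be a function of independent coordinates that changes by at most one when one coordinate changes. Suppose that, for every positive integer $x$, the event $\Gamma\ge x$ can always be certified by at most $x$ coordinates. Then, for $t>0$,
$$\Pr(\Gamma\le x-t\sqrt x)\Pr(\Gamma\ge x)\le e^{-t^2/4}.$$

## C TECHNICAL PROOFS AND DERIVATIONS

Sections C.2–C.8 assume $\Lambda_2=O(1)$.

### C.1 The variational problem

**Proposition C.1** (Restatement of Proposition 3.4). For $\beta<\alpha$, we have $\kappa\ge\kappa_0$, with equality exactly when $\beta\ge\beta_0$. Eq. (5) holds when $\beta=0$ and $r>r_{\rm cr}$.

*Proof.* On $(0,e\omega)$, the function $\tau\log^k(e\omega/\tau)$ vanishes at both ends and has its unique maximum at $\tau=b$. Thus
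$$\kappa_0=\min\{\tau\lambda^{k/(k-1)}:\lambda\tau\log(e\omega/\tau)\ge\alpha-\beta\},\tag{C.1}$$
and every minimizing sequence converges to $\tau=b$, $\lambda=\lambda_*:=(\alpha-\beta)/(kb)$. With $\tau=\theta u$, direct expansion gives
$$u\psi(\theta)-I(u)=\tau\log(e\omega/\tau)-I(u-\tau).$$
Since $I\ge0$, we obtain $\kappa\ge\kappa_0$. Equality forces $u-\tau\to1$ along a minimizing sequence, so it holds exactly when $(\lambda_*,1+b,b/(1+b))$ is admissible. The condition $\lambda_*I(1+b)\le\beta$ is equivalent to $\beta\ge\beta_0$, and it implies $r=\infty$.

Replacing $\theta>p$ by $p$ preserves admissibility and lowers the cost. If $\beta=0$, then $u=1$, and the smallest permitted $\lambda$ is $\alpha/\psi(\theta)$. This gives Eq. (5). □

**Lemma C.2** (Strict admissibility). Let $\beta<\alpha$ and $r>r_{\rm cr}$. Then $\kappa<\infty$. For each $\kappa'>\kappa$, some admissible triple of cost less than $\kappa'$ satisfies $0<\theta\le p$, $\lambda<r$ and $\Phi>\alpha$. If $\beta>0$, it can also be chosen with $\lambda I(u)<\beta$.

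*Proof.* The triple $(r_{\rm cr},1,p)$ is admissible. Take any admissible triple of cost less than $\kappa'$ with $\theta\le p$. Since $\alpha>\beta$, both $\theta$ and $u\psi(\theta)-I(u)$ are positive. We perturb this triple slightly.

Suppose $\beta>0$. If $\lambda I(u)<\beta$, increase $\lambda$. Otherwise $u>1$, and we decrease $u$ with $\lambda u$ fixed. This decreases $\lambda I(u)$, because $I(u)/u$ is increasing for $u>1$.

Suppose $\beta=0$. If $\lambda<r$, increase $\lambda$. If $\lambda=r$, first make $\Phi>\alpha$ by increasing $\theta$ when $\theta<p$. For $\theta=p$, this already holds because $r>r_{\rm cr}$. Then decrease $\lambda$. □

### C.2 Bounds on the likelihood ratio

Let $t_0=\lfloor v_0/\log^2n\rfloor$.

**Lemma C.3** (Small degrees). The sum $\sum_{t=2}^{t_0}\mathbb E\nu_t$ is $O(1)$, and it is $o(1)$ if $\Lambda_2\to0$.

*Proof.* Write $N(H)_k/(n)_k=\prod_{i<k}q(H-i)/(n-i)$. Each factor differs from one by at most $X=2(|H-\mu|+k)/\mu$. Hence $|\gamma_H|\le C(X+X^k)/N$.

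Bernstein's inequality gives $\|H-\mu\|_j\le C(\sqrt{\mu j}+j)$ for all $j\ge1$. Taking $j=kt$ yields
$$\|\gamma_H\|_t\le \frac CN\left(\sqrt{t/\mu}+(t/\mu)^k\right).$$
Use $\binom mt\le(em/t)^t$, $N\mu^k=n^k$ and $m^2/(N^2\mu)\le C\Lambda_2$ to obtain
$$\mathbb E\nu_t\le\left(C\sqrt{\Lambda_2/t}+Cmt^{k-1}/n^k\right)^t.$$
For $t\le t_0$, the second term in parentheses is at most $C/\log n$. Summing proves both claims. □

**Lemma C.4** (Large degrees). Let $D\le\kappa'\Delta_n$. The sum $\sum_{t_0<t\le D}\nu_t$ tends to zero in probability if $\kappa'<\kappa$, and in expectation if $\kappa'<\kappa_0$.

*Proof.* For a constant $y\in(1,2]$, define
$$\Sigma_v=q^{-v}\sum_{|U|=v}\sum_{j\le D}\binom{m(U)}j(y\omega_n)^j.$$
Multiply Eq. (B.1) by $y^t$ and take absolute values. Constraints outside $U$ contribute a factor of at most $(1+y\omega_n/(N-1))^m$. Therefore
$$\sum_{t_0<t\le D}\nu_t\le y^{-t_0}e^{Cm/N}\sum_{v=0}^n\Sigma_v.$$
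By Eq. (A.1), $m/N=o(t_0)$. It suffices to bound the last sum by $e^{o(t_0)}$, with high probability or in expectation as appropriate. We have $\Sigma_0=1$. For $v\ge1$, put $x=v/v_0$ and $\lambda=x^{k-1}$. Then
$$\mathbb E\Sigma_v\le(e\mu/v)^v\sum_{j\le D}\frac{(y\omega_n\lambda v\log n)^j}{j!}.\tag{C.2}$$

*Small sets.* Choose $\lambda_0>0$ with $2\omega\lambda_0<(\alpha-\beta)/2$. For $\lambda\le\lambda_0$,
$$\mathbb E\Sigma_v\le(e\mu n^{2\omega_n\lambda_0}/v)^v\le\exp(\mu n^{2\omega_n\lambda_0})=e^{o(t_0)}.$$

*Large sets.* For $x\ge1$, the sum in Eq. (C.2) is at most $x^{kD}e^{2\omega_n\Delta_n}$. Hence
$$\log\mathbb E\Sigma_v\le\Delta_n\big[-(\alpha-\beta-o(1))x+k\kappa'\log x+2\omega_n\big].$$
This is negative when $\lambda$ exceeds a sufficiently large constant $\lambda_1$. Neither $\lambda_0$ nor $\lambda_1$ depends on $y$. Markov's inequality converts these two estimates into the required high-probability bounds.

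*Intermediate sets, in expectation.* Let $\lambda\in[\lambda_0,\lambda_1]$ and $j=\tau\lambda v\log n$. The corresponding term of Eq. (C.2) is at most
$$n^{[\lambda\tau\log(ey\omega/\tau)-(\alpha-\beta)+o(1)]v}.$$
Here $(\lambda,\tau)$ lies in the compact set where $\tau\lambda^{k/(k-1)}\le\kappa'$. If $\kappa'<\kappa_0$, Eq. (C.1) makes the bracket uniformly negative for $y$ close to one.

*Intermediate sets, in probability.* For $|U|=v$, let $u(U)=\max\{1,m(U)/(\lambda v\log n)\}$. Chernoff's inequality gives $\Pr(u(U)\ge u)\le n^{-\lambda I(u)v}$ for $u\ge1$. There are at most $n(m+1)$ possible pairs $(v,u)$. By Markov's inequality and a union bound, with high probability
$$\#\{U:|U|=v,\ u(U)=u\}\le n^{[\beta-\lambda I(u)+o(1)]v}$$
for all of them. In particular, every value that occurs satisfies $\lambda I(u)\le\beta+o(1)$, so $u$ is bounded.

Write $j=\theta u\lambda v\log n$. The entropy bound for binomial coefficients shows that the terms with given $(v,u,j)$ contribute at most
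$$n^{[\Phi(\lambda,u,\theta)-\alpha+\lambda u\theta\log y+o(1)]v}.$$
Since $v\le n$ and $j\le D$, every limit point of the occurring triples satisfies $\lambda\le r$, $\lambda I(u)\le\beta$ and has cost at most $\kappa'$. These conditions, with $\lambda\in[\lambda_0,\lambda_1]$, define a compact set. If $\kappa'<\kappa$, then $\Phi<\alpha$ on this set. The bracket is thus uniformly negative for $y$ close to one, and there are only polynomially many triples $(v,u,j)$. □

### C.3 Invisibility below the critical degree

**Theorem C.5** (Restatement of Theorem 3.2, part 1). Let $D\le\kappa'\Delta_n$ with $\kappa'<\kappa$. No member of $\mathcal J_{\le D}$ separates strongly. If $\Lambda_2\to0$, then $\mathcal N_D\to1$ in probability and no member separates weakly.

*Proof.* By Lemmas C.3 and C.4, $\mathcal N_D$ is bounded in probability, and tends to one if $\Lambda_2\to0$.

Take $f\in\mathcal J_{\le D}$ with $\mathbb E_0f=0$, and let $\varsigma^2$ be the larger of its variances. The event $G=\{\mathcal N_D\le K\}$ depends only on $S$, so it has the same probability under both laws. Cauchy–Schwarz gives
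$$|\mathbb E_1[f\mathbf 1_G]-\mathbb E_0[f\mathbf 1_G]|=|\mathbb E_0[f(L_{\le D}-1)\mathbf 1_G]|\le\varsigma\sqrt{K-1}.$$
It also gives $|\mathbb E_i[f\mathbf 1_G]-\Pr(G)\mathbb E_if|\le\varsigma\sqrt{\Pr(G^c)}$ for $i=0,1$. Thus
$$\Pr(G)\,|\mathbb E_1f|\le\varsigma\left(\sqrt{K-1}+2\sqrt{\Pr(G^c)}\right).$$
A large fixed $K$ rules out strong separation. When $\Lambda_2\to0$, letting $K\downarrow1$ sufficiently slowly rules out weak separation. □

**Theorem C.6** (Restatement of Theorem 3.6). Let $\Lambda_2\to0$. Then $\|L_{\le D}\|_2^2\to1$ if $D\le\kappa'\Delta_n$ with $\kappa'<\kappa_0$. The norm diverges if $r=\infty$ and $D\ge\kappa'\Delta_n$ with $\kappa'>\kappa_0$.

*Proof.* The first claim follows from Lemmas C.3 and C.4. For the second, choose $\lambda>\lambda_*$ with $b\lambda^{k/(k-1)}<\kappa'$. Take $v=\lfloor\lambda^{1/(k-1)}v_0\rfloor$ and an even $t\sim b\lambda v\log n$. Then $t\le D$ and $t=o(m)$, so $\binom mt=(em/t)^te^{o(t)}$. Also, $\gamma_v\sim\omega(v/n)^k$ and $\Pr(H=v)\ge(\mu/v)^ve^{-2\mu}$. Keeping only $H=v$ in Eq. (B.2) gives
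$$\mathbb E\nu_t\ge n^{[kb\lambda-(\alpha-\beta)-o(1)]v}\to\infty.\qquad\square$$

### C.4 A second-moment bound under both laws

For the upper bound, fix a triple from Lemma C.2 and put $v=\lfloor\lambda^{1/(k-1)}v_0\rfloor\le n$. We construct $f$ on a high-probability set of scope configurations, and set $f=0$ elsewhere. It suffices to prove Eq. (4) conditionally on $S$, uniformly over this set.

The next lemma applies to both $\mathbb P_0(\cdot\mid S)$ and $\mathbb P_1(\cdot\mid S,\sigma^*)$. A *free monomial* is a formal product $\mathfrak h=\prod_{a\in F}h_{a,z_a}$. Under the planted law, we additionally require $z_a\ne\sigma^*_{S_a}$ for all $a\in F$.

**Lemma C.7** (Diagonal domination). For distinct free monomials using only constraints in $\mathcal C\subseteq[m]$,
$$\Big\|\sum_{\mathfrak h}c_{\mathfrak h}\mathfrak h\Big\|_2^2\le e^{C|\mathcal C|/N}\sum_{\mathfrak h}c_{\mathfrak h}^2\,\omega_n^{-\deg\mathfrak h}.$$

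*Proof.* The tables are independent, and tensor products preserve the order on positive semidefinite matrices. It therefore suffices to show, for one table, that
$$\mathbb E\Big(c_0+\sum_zc_zh_z\Big)^2\le(1+C/N)\Big(c_0^2+\omega_n^{-1}\sum_zc_z^2\Big),$$
where $z$ ranges over the free tuples. Write $c_z=\bar c+c_z^\perp$ with $\sum_zc_z^\perp=0$.

Under the null, $\sum_zh_z=0$, and the left side equals $c_0^2+N\|c^\perp\|^2/((N-1)\omega_n)$.

Under the planted law, the free coordinates satisfy $\sum_zh_z=-1$. With $\rho'=(s-1)/(N-1)$, the left side equals
$$(c_0-\bar c)^2+\frac{\rho'(1-\rho')}{(1-\rho)^2}\,\frac{N-1}{N-2}\,\|c^\perp\|^2.$$
The coefficient of $\|c^\perp\|^2$ is $(1+O(1/N))/\omega_n$. By Cauchy–Schwarz,
$$(c_0-\bar c)^2\le\left(1+\frac{\omega_n}{N-1}\right)\left(c_0^2+\frac{(N-1)\bar c^2}{\omega_n}\right).$$
Since $\sum_zc_z^2=(N-1)\bar c^2+\|c^\perp\|^2$, the claim follows. □

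### C.5 Separation at polynomial density

Here $\beta>0$. Choose positive constants $\zeta,\delta,c$, with $\delta<1$, such that
$$\zeta<\beta-\lambda I(u),\qquad \zeta+(1-\delta)\lambda u\psi(\theta)>\alpha+2c,\qquad c<\min\{\alpha,1\}-\beta.\tag{C.3}$$
By Eq. (A.1), $vn^{-c}\to\infty$ and $m/N=o(vn^{-c})$.

We first find dense subinstances. The proof combines a second moment with concentration, following the strategy of Frieze (1990).

**Lemma C.8** (Dense sets). Fix $B\subseteq[n]$ of size $\lfloor n^{1-\zeta}\rfloor$. With high probability, some $v$-set $U\subseteq B$ has $m(U)\ge(1-\delta)u\lambda v\log n$.

*Proof.* First use a Poisson number of scopes, with mean $(1-1/\log n)m$. The multiplicities of the different $k$-sets are then independent Poisson variables. Let $M(V)=\mathbb E\,m(V)$. We have $M(V)\le\lambda|V|\log n$ for $|V|\le v$, and $M(V)\sim\lambda v\log n$ for $|V|=v$.

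The variable $K_V=u^{m(V)}e^{-(u-1)M(V)}$ is the density of the law $\mathbb Q_V$ that multiplies the rates inside $V$ by $u$. For $|U|=v$, let $G_U$ be the event
$$|m(V)-uM(V)|\le v\log^{2/3}n\quad\text{for all }V\subseteq U.$$
Chernoff's inequality gives $\mathbb Q_U(G_U^c)\le2^v\exp(-\Omega(v\log^{1/3}n))=o(1)$.

Let $X$ be the average of $K_U\mathbf 1_{G_U}$ over the $v$-subsets of $B$. Then $\mathbb EX\to1$. Integrating out the scopes not contained in $U$ gives
$$\mathbb E[K_U\mathbf 1_{G_U}K_{U'}]=\mathbb E_{\mathbb Q_U}[\mathbf 1_{G_U}K_{U\cap U'}]\le n^{\lambda I(u)|U\cap U'|+o(v)}.$$
A uniform $U'$ contains a given $j$-set with probability at most $(v/|B|)^j$. By Eq. (C.3),
$$\mathbb EX^2\le n^{o(v)}\left(1+n^{\lambda I(u)}v/|B|\right)^v=n^{o(v)}.$$
Hence $\Pr(X>0)\ge n^{-o(v)}$.

The Poisson total exceeds $m$ with probability $\exp(-\Omega(m/\log^2n))\le n^{-v}$. Consequently, in the original model, $\Gamma=\max_{U\subseteq B,|U|=v}m(U)$ is at least $x=\lfloor(1-\delta/2)u\lambda v\log n\rfloor$ with probability at least $n^{-o(v)}$. Theorem B.1 applies to $\Gamma$ and gives
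$$\Pr\big(\Gamma\le(1-\delta)u\lambda v\log n\big)\le n^{-\Omega(v)+o(v)}\to0.\qquad\square$$

**Theorem C.9** (Theorem 3.2, part 2, for $\beta>0$). Some $f\in\mathcal H_{\le\kappa'\Delta_n}$ satisfies Eq. (4).

*Proof.* With high probability, the scopes have the following three properties.

- At least half of the sets $B$ of size $\lfloor n^{1-\zeta}\rfloor$ satisfy the conclusion of Lemma C.8. Call these sets good.
- Every variable lies in at most $2km/n$ scopes.
- Every nonempty set of $j\le vn^{-c/2}$ variables contains fewer than $C_0j$ scopes, where $C_0=\lceil6/c\rceil$.

The first follows from Markov's inequality and the second from Chernoff's inequality. The third fails with probability at most
$$\sum_{j\le vn^{-c/2}}n^j\left(\frac{em(j/n)^k}{C_0j}\right)^{C_0j}\le\sum_{j\ge1}n^{j-cC_0j/3}=o(1).$$

*Construction.* Put $d_1=\lfloor(1-\delta)u\lambda\log n\rfloor$ and $d_2=\lfloor\theta d_1\rfloor$. In each good $B$, fix a smallest nonempty set $U_B$ with $m(U_B)\ge d_1|U_B|$. Then $vn^{-c/2}<|U_B|\le v$. By minimality, every $W\subseteq U_B$ meets at least $d_1|W|$ of the constraints inside $U_B$. Hall's theorem gives disjoint sets $O_i$, for $i\in U_B$, each consisting of $d_1$ such constraints containing $i$.

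Choose a good $B$ uniformly. Independently for each $i\in U_B$, choose a uniform $d_2$-subset $A_i\subseteq O_i$. Let $A=\bigcup_iA_i$, so that $V(A)=U_B$, and define
$$f=\mathbb E_A\sum_{\sigma\in[q]^{V(A)}}h_A(\sigma).$$
Its degree is at most $d_2v\le\kappa'\Delta_n$.

*Coefficient bound.* For $W\ne\varnothing$, put $\pi(W,F)=\Pr(W\subseteq V(A),\ A(W)=F)$. This event forces $W\subseteq V(F)\subseteq B$, and $\Pr(V(F)\subseteq B)\le2n^{-\zeta|V(F)|}$.

Given $B$, the event determines $A_i$ for $i\in W$ and requires $|F|-d_2|W|$ further specified constraints to be chosen. Its conditional probability is thus at most $\binom{d_1}{d_2}^{-|W|}\theta^{|F|-d_2|W|}$. We have $\theta\le p<\omega_n$ and $\binom{d_1}{d_2}\omega_n^{d_2}=n^{(1-\delta)\lambda u\psi(\theta)+o(1)}$. Therefore Eq. (C.3) gives
$$q^{|W|}\omega_n^{-|F|}\pi(W,F)\le n^{-2c|W|-\zeta(|V(F)|-|W|)}.\tag{C.4}$$

*Null law.* Distinct pairs $(A,\sigma)$ give distinct monomials, with coefficients at most $\pi(V(A),A)$. Apply Lemma C.7 and Eq. (C.4) with $W=V(A)$. This gives $\|f\|_2^2\le e^{Cm/N}n^{-2cvn^{-c/2}}=o(1)$.

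*Planted law.* The restriction of $\sigma^*$ contributes exactly one to $f$. Group the other assignments by the set $W$ on which they differ from $\sigma^*$. Then
$$f-1=\sum_{W\ne\varnothing}f_W,\qquad f_W=\sum_F\pi(W,F)\sum_{\sigma:\ \sigma\text{ differs from }\sigma^*\text{ exactly on }W}h_F(\sigma).$$
All monomials here are free. They are distinct because $W\subseteq V(F)$. Since $\sum_{|W|=j}\sum_F\pi(W,F)\le\binom vj$, we obtain
$$\Big\|\sum_{|W|\ge vn^{-c}}f_W\Big\|_2^2\le e^{Cm/N}\sum_{j\ge vn^{-c}}\binom vjn^{-2cj}\le e^{Cm/N}\sum_{j\ge vn^{-c}}(en^{-c})^j=o(1).$$

Now let $|W|<vn^{-c}$ and $\pi(W,F)>0$. We have $|F|\ge d_2|W|$ with $d_2\to\infty$, so the third scope property forces $|V(F)|\ge(1+5/\zeta)|W|$. Moreover, $f_W$ uses at most $2km|W|/n=o(N|W|)$ constraints. Lemma C.7 and Eq. (C.4) give $\|f_W\|_2\le n^{-2|W|}$. These norms sum to $o(1)$, which completes the proof. □

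### C.6 A regular subinstance at lower density

In Sections C.6–C.8, $\beta=0$. Thus $u=1$, $v=n^{1-o(1)}$ and $m=n^{1+o(1)}=o(N)$. Fix $c>0$ with $\lambda\psi(\theta)>\alpha+c$, and fix $\kappa''$ with $\theta\lambda^{k/(k-1)}<\kappa''<\kappa'$.

**Lemma C.10** (Regular subinstance). There are constants $\eta\in(0,1/4)$ and $0<\zeta<\min\{c,1/4\}$ with the following property. Put $j_0=\lceil n^{1-\zeta}\rceil$, and let $\iota(W)=k$ if $|W|\le\eta v$ and $\iota(W)=1$ otherwise. With high probability there exist a set $U\subseteq[v]$ with $|U|\ge v/2$, a set $\mathcal C$ of constraints inside $U$, and a law $\pi$ on subsets $A\subseteq\mathcal C$ of size at most $\kappa''\Delta_n$, such that:

(a) every variable lies in at most $C\log n$ scopes of $\mathcal C$;

(b) $\rho^{|\mathcal C(W)|}\le(qn^c)^{-\iota(W)|W|}$ for every $W\subseteq U$;

(c) for every $W\subseteq U$ with $|W|\ge j_0$, almost surely $A(W)\ne\varnothing$, and
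$$\max_F\ \omega_n^{-|F|}\pi(A(W)=F)\le(qn^c)^{-\iota(W)|W|}.$$

*Proof.* Fix a sufficiently small $\delta>0$. Let $\mathcal C_0$ be the constraints inside $[v]$, and form $A_0$ by keeping each independently with probability $\theta$. Chernoff's inequality gives (a) for $\mathcal C_0$. Uniformly over nonempty $W\subseteq[v]$,
$$\bar m(W):=\mathbb E|\mathcal C_0(W)|=(1+o(1))\big[1-(1-|W|/v)^k\big]\lambda v\log n.$$
This is at least $(1-\delta)\lambda|W|\log n$. For small $\eta$, it is at least $(1-\delta)k\lambda|W|\log n$ whenever $|W|\le2\eta v$.

Let $G$ be the event that all $W$ with $|W|\ge n^{1-2\zeta}$ satisfy
$$|\mathcal C_0(W)|=(1\pm\delta)\bar m(W),\qquad |A_0(W)|=(1\pm\delta)\theta\bar m(W).\tag{C.5}$$
There are at most $(en^{2\zeta})^j$ such sets of size $j$. Each fails with probability at most $4n^{-\delta^2\theta\lambda j/4}$. For small $\zeta$, the event $G$ therefore holds with high probability. We may restrict to scopes for which $\Pr(G\mid S)\ge1/2$.

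Put $d=(1-3\delta)k\lambda\log n$. Take a largest $W_0\subseteq[v]$ with $|W_0|\le2\eta v$ and $|\mathcal C_0(W_0)|\le d|W_0|$. Eq. (C.5) forces $|W_0|<n^{1-2\zeta}$. Set
$$U=[v]\setminus W_0,\qquad \mathcal C=\mathcal C_0\setminus\mathcal C_0(W_0),$$
and let $\pi$ be the law of $A=A_0\cap\mathcal C$ given $S$ and $G$. Eq. (C.5) with $W=[v]$ bounds $|A|$ as required.

By maximality of $W_0$, every $W\subseteq U$ with $|W|\le\eta v$ has $|\mathcal C(W)|\ge d|W|$. Only $O(n^{1-2\zeta}\log n)$ constraints were removed. Hence, for $|W|\ge j_0$, Eq. (C.5) holds for $\mathcal C$ and $A$ with $2\delta$ in place of $\delta$. These bounds give (b), since $-\log\rho\to\psi(p)\ge\psi(\theta)$. They also give $A(W)\ne\varnothing$ and, for every possible value $F$ of $A(W)$,
$$\omega_n^{-|F|}\pi(A(W)=F)\le2(\theta/\omega_n)^{|F|}(1-\theta)^{|\mathcal C(W)|-|F|}\le e^{-[\psi(\theta)-O(\delta)]\bar m(W)}.$$
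This proves (c). □

### C.7 Giving the solutions total weight one

From now on, a *solution* is an assignment in $[q]^U$ that satisfies $\mathcal C$. A planted instance may have many solutions close to $\sigma^*$, and their number need not concentrate. We cancel this fluctuation with the polynomials
$$\xi_i(\sigma)=\sum_{x\ne\sigma_i}\prod_{a\in\mathcal C(\{i\})}Y_{a,(\sigma^{i\to x})_{S_a}},\qquad w_\sigma=\sum_{Q\subseteq U,\ |Q|\le\sqrt n}\ \prod_{i\in Q}\left(-\frac{\xi_i(\sigma)}2\right).$$
Here $\sigma^{i\to x}$ is $\sigma$ with its $i$th value replaced by $x$. The degree of $w_\sigma$ is $O(\sqrt n\log n)$. On every Boolean input,
$$|w_\sigma|\le K:=(nq)^{\sqrt n}=e^{o(j_0)}.$$

**Lemma C.11** (Weighted solution count). Let $Z_{\rm far}$ count the solutions at Hamming distance at least $j_0$ from $\sigma^*|_U$. Under the planted law given $S$,
$$\mathbb EZ_{\rm far}^2\le e^{-j_0},\qquad \Big\|\sum_{\sigma\text{ solution}}w_\sigma-1\Big\|_2=o(1).$$

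*Proof.* Condition on $\sigma^*$, and use the same symbol for its restriction to $U$. A *change* is a pair $(i,x)$ with $i\in U$ and $x\ne\sigma_i^*$. We identify an assignment with its set of changes. Two distinct changes are *adjacent* if their variables coincide or share a scope of $\mathcal C$.

Since $\alpha>1/k$, we can fix $c_1$ with $1/2<c_1<\min\{1,(k-1)\alpha\}$. For a set $T$ of changes, define
$$P(T)=\begin{cases}(qn^{c_1})^{-|T|},&|T|\le\eta v,\\ (qn^c)^{-|T|},&|T|>\eta v.\end{cases}$$

*Step 1: joint probabilities.* Consider a family of assignments whose change sets have union $T$. Let $W_l$ be the set of variables with at least $l$ changes in $T$. If all these assignments are solutions, constraint $a$ must allow at least $\#\{l:a\in\mathcal C(W_l)\}$ specified nonplanted tuples. Any $j$ such tuples are allowed with probability $(s-1)_j/(N-1)_j\le\rho^j$. Lemma C.10(b) and $\sum_l|W_l|=|T|$ give
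$$\Pr(\text{all are solutions})\le\prod_l\rho^{|\mathcal C(W_l)|}\le P(T).\tag{C.6}$$

*Step 2: summation.* There are at most $vq$ changes. Thus $\sum_{|T|=t}16^tP(T)$ is at most $(16n^{1-c_1})^t/t!$ for $t\le\eta v$, and at most $(16en^{-c}/\eta)^t$ otherwise. Consequently,
$$\sum_T16^{|T|}P(T)\le e^{O(n^{1-c_1})},\qquad \sum_{|T|\ge j_0}16^{|T|}P(T)\le e^{-j_0}.\tag{C.7}$$

The adjacency graph has maximum degree at most $Cq\log n$. It therefore has at most $nq(eCq\log n)^{t-1}$ connected $t$-sets. The connected sets with $2\le t\le\eta v$ contribute at most $n\sum_{t\ge2}(Cn^{-c_1}\log n)^t=o(1)$ to the first sum in Eq. (C.7). For $|T|\le\eta v$, the summand factors over components. Together with the tail bound, this gives
$$\sum_{T\ne\varnothing\text{ with no isolated change}}16^{|T|}P(T)=o(1).\tag{C.8}$$

*Step 3: moments.* Let $Z$ count all solutions. Let $Z_\circ\ge1$ count those with no isolated change. Write $\xi_i=\xi_i(\sigma^*)$, and put
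$$\Pi_1=\prod_i(1+\xi_i),\qquad \Pi_2=\prod_i\left(1+\binom{\xi_i}2\right).$$
Call a change *valid* if it gives a solution on its own. Then $\Pi_1$ counts sets of valid changes with at most one per variable, and $\Pi_2$ counts those with zero or two per variable.

A product of at most four of these counts is a sum over tuples of change sets. At most $16^{|T|}$ tuples have union $T$, and Eq. (C.6) applies to each. A union of sets without isolated changes has no isolated change. Eqs. (C.7) and (C.8) therefore yield
$$\mathbb EZ_{\rm far}^2\le e^{-j_0},\qquad \mathbb E(Z\Pi_1)^2\le e^{O(n^{1-c_1})},\qquad \mathbb E(Z_\circ\Pi_2)^2=1+o(1).\tag{C.9}$$

*Step 4: cancellation.* No constraint meets two components of a solution's change set. Each solution thus splits into valid isolated changes and a solution counted by $Z_\circ$. Hence $Z\le Z_\circ\Pi_1$. Put $\widehat w=\prod_i(1-\xi_i/2)$. The identity
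$$(1+\xi)(1-\xi/2)=1-\binom\xi2$$
gives $|Z\widehat w|\le Z_\circ\Pi_2$.

Let $G$ be the event that $Z_\circ=\Pi_2=1$ and no two valid changes are adjacent. Eqs. (C.6), (C.8) and (C.9) give $\Pr(G)\to1$. On $G$, the solutions are exactly the sets of valid changes, so $Z=\Pi_1$ and $Z\widehat w=1$. Therefore
$$\mathbb E(Z\widehat w-1)^2\le4\,\mathbb E[(Z_\circ\Pi_2)^2\mathbf 1_{G^c}]=4\big(\mathbb E(Z_\circ\Pi_2)^2-\Pr(G)\big)=o(1).$$
The truncation error satisfies $|w_{\sigma^*}-\widehat w|\le2^{-\sqrt n}\Pi_1$. Since $c_1>1/2$, Eq. (C.9) now gives $\|Zw_{\sigma^*}-1\|_2=o(1)$.

Finally, remove the conditioning on $\sigma^*$. Given the tables $R_{\mathcal C}$, the planted assignment on $U$ is uniform among the solutions. Thus
$$\sum_{\sigma\text{ solution}}w_\sigma=\mathbb E_1[Zw_{\sigma^*}\mid S,R_{\mathcal C}],$$
and Jensen's inequality completes the proof. □

### C.8 Separation at lower density

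**Theorem C.12** (Theorem 3.2, part 2, for $\beta=0$). Some $f\in\mathcal H_{\le\kappa'\Delta_n}$ satisfies Eq. (4).

*Proof.* We use the standard small-error approximation of a conjunction (Kahn et al., 1996; Buhrman et al., 1999). Put $\ell_1=\lceil j_0\log n\rceil$ and $\ell_2=\lceil\sqrt{\ell_1m}\log m\rceil$. With $\mathsf T$ the Chebyshev polynomial of degree $\ell_2$, define
$$\chi(x)=\prod_{i=1}^{\ell_1}\left(1-\frac xi\right)\cdot\frac{\mathsf T\big((m+\ell_1-2x)/(m-\ell_1)\big)}{\mathsf T\big((m+\ell_1)/(m-\ell_1)\big)}.$$
Then $\chi(0)=1$, and $\chi$ vanishes at $1,\dots,\ell_1$. For integers $\ell_1<x\le m$, the product is at most $m^{\ell_1}$ and the numerator is at most one in absolute value. The denominator is at least $\frac12e^{2\ell_2\sqrt{\ell_1/m}}$. Hence $|\chi(x)|\le2m^{-\ell_1}$ for $x=1,\dots,m$.

*Construction.* Set
$$\phi_\sigma=\mathbb E_{A\sim\pi}h_A(\sigma),\qquad \Psi_\sigma=w_\sigma\,\chi\Big(\sum_{a\in\mathcal C}(1-Y_{a,\sigma_{S_a}})\Big),\qquad f=\sum_{\sigma\in[q]^U}\phi_\sigma\Psi_\sigma.$$
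The multiplier $\Psi_\sigma$ has degree at most $\ell=\lceil n^{1-\zeta/3}\rceil$ and is bounded by $K$ on the Boolean cube. Thus $\deg f\le\kappa''\Delta_n+\ell\le\kappa'\Delta_n$.

Under the planted law, condition on $\sigma^*$ and let $W_\sigma=\{i\in U:\sigma_i\ne\sigma_i^*\}$. Under the null, let $W_\sigma=U$. In both cases,
$$\phi_\sigma=\sum_F\pi(A(W_\sigma)=F)\,h_F(\sigma)\tag{C.10}$$
is an expansion in free monomials. We split the sum defining $f$ into three ranges.

*Far assignments: $|W_\sigma|>\eta v$.* This range contains every assignment under the null. A monomial in Eq. (C.10) determines $\sigma$ on $V(F)$. By Lemma C.10(c), $|W_\sigma\setminus V(F)|<j_0$. Each monomial therefore arises from at most $(nq)^{j_0}$ assignments. For constants $|c_\sigma|\le1$, Cauchy–Schwarz and Lemmas C.7 and C.10(c) give
$$\Big\|\sum_{\sigma\text{ far}}c_\sigma\phi_\sigma\Big\|_2^2\le2(nq)^{j_0}\sum_{W\subseteq U,\ |W|>\eta v}q^{|W|}(qn^c)^{-|W|}\le2(nq)^{j_0}2^vn^{-c\eta v}\le e^{-v}.\tag{C.11}$$

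Expand each $\Psi_\sigma$ multilinearly in the indicators $Y$. There are at most $(mN+1)^\ell$ possible monomials, each bounded by one. By Möbius inversion on the Boolean cube, their coefficients have absolute value at most $2^\ell K$. Apply Eq. (C.11) to the coefficients of each monomial, and then the triangle inequality:
$$\Big\|\sum_{\sigma\text{ far}}\phi_\sigma\Psi_\sigma\Big\|_2\le(mN+1)^\ell\,2^\ell Ke^{-v/2}=o(1).$$
Here we used $\ell\log n=o(v)$. This proves the null assertion of Eq. (4).

*Intermediate assignments: $j_0\le|W_\sigma|\le\eta v$.* Now $\iota(W_\sigma)=k\ge2$, so the same two lemmas give $\|\phi_\sigma\|_2\le2(qn^c)^{-|W_\sigma|}$. At most $(en^\zeta q)^j$ assignments lie at distance $j\ge j_0$. Since $\zeta<c$, this range has norm at most
$$2K\sum_{j\ge j_0}(en^{\zeta-c})^j=o(1).$$

*Near assignments: $|W_\sigma|<j_0$.* There are at most $(nq)^{j_0}$ such assignments. By Lemma C.10(a) and Eq. (C.10), each has $|\phi_\sigma|\le e^{O(j_0\log n)}$. The nonsolutions therefore contribute at most $e^{O(j_0\log n)}m^{-\ell_1}=o(1)$ in absolute value.

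Each solution contributes exactly $w_\sigma$. The sum over near solutions differs from the sum over all solutions by at most $KZ_{\rm far}$. By Lemma C.11, it converges to one in $L^2$. Combining the three ranges proves the planted assertion. □

Proposition C.1, Lemma C.2 and Theorems C.5, C.9 and C.12 together prove Theorem 3.2.

### C.9 The pairwise regime and fixed density

**Proposition C.13** (Restatement of Proposition 3.3). If $\Lambda_2\to\infty$, then $L_{\le2}$ separates strongly.

*Proof.* Let $f=L_{\le2}-1=\sum_{|A|=2}L_A$. By orthogonality, $\mathbb E_0f=0$ and $\operatorname{Var}_0f=\mathbb E_1f=\Lambda_2$. It remains to bound the planted variance.

Write $X_a=(S_a,R_a)$ and $g_\sigma(X_a)=g_{a,\sigma_{S_a}}$. The kernel $\mathcal K(X_1,X_2)=\mathbb E_\sigma[g_\sigma(X_1)g_\sigma(X_2)]$ defines a positive semidefinite operator under the one-constraint null law. Its squared Hilbert–Schmidt norm is $b_2=\Lambda_2/\binom m2$.

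Given $\sigma^*$, the $X_a$ are independent with density $1+g_{\sigma^*}\le1/\rho$. The conditional mean of $\mathcal K$ is $\langle g_{\sigma^*},\mathcal Kg_{\sigma^*}\rangle$. Relabeling values shows that it does not depend on $\sigma^*$, so it equals $b_2$. Hence
$$\|\mathcal Kg_{\sigma^*}\|_2^2\le\|\mathcal K\|_{\rm op}\,b_2\le b_2^{3/2}.$$
Disjoint pairs of constraints are conditionally independent. Pairs sharing one constraint have conditional covariance at most $\rho^{-1}\|\mathcal Kg_{\sigma^*}\|_2^2$. Thus
$$\operatorname{Var}_1f\le\rho^{-2}\binom m2b_2+\rho^{-1}m^3b_2^{3/2}=O(\Lambda_2+\Lambda_2^{3/2})=o(\Lambda_2^2).\qquad\square$$

**Corollary C.14** (Restatement of Corollary 3.5). At fixed $r>r_{\rm cr}$, the critical degree is $(\kappa r^{-k/(k-1)}+o(1))m$. At fixed $r<r_{\rm cr}$, the total variation distance tends to zero.

*Proof.* At fixed density, $\Lambda_2\to0$ and $\Delta_n\sim r^{-k/(k-1)}m$. Theorem 3.2 gives the first claim. If $r<r_{\rm cr}$, then $\lambda\psi(\theta)\le r\psi(p)<\alpha$ for all $\lambda\le r$, so $\kappa=\infty$. Theorem C.5 then applies with $D=m$. The total variation distance is at most $\mathbb E\min\{1,\frac12\sqrt{\mathcal N_m(S)-1}\}$, which tends to zero. □

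## D EXTENDED RELATED WORK

**Model RB.** Xu & Li (2000) obtained the satisfiability threshold through a second moment over assignment overlaps, and Liu et al. (2020) relaxed their conditions. The closest work to ours is Anonymous (2026). The testing framework, $\Lambda_2$ and the identities in Appendix B.1 are theirs, and Lemma C.3 extends their binomial moment estimate. They compute the planted mean and null variance of the quadratic statistic. Proposition 3.3 adds the planted variance.

**Degree and density tradeoffs.** Kothari et al. (2017) prove sum-of-squares lower bounds for refuting random CSPs, tight up to polylogarithmic factors in the degree. Kunisky (2024) gives coordinate-degree lower bounds for generalized block models with a fixed number of labels. For noisy $k$XOR, Schmidhuber & Hastings (2026) also allow arbitrary dependence on the scopes, and match their lower bound with spectral algorithms up to constants. Buckser & Wein (2026) emphasize that a divergent norm does not establish strong separation, and construct separating polynomials for planted clique, sparse PCA and tensor PCA. Theorem 3.2 treats a growing domain and matches the two bounds, with their leading constant, in one class of statistics.

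**Sources of the techniques.** Conditioning away rare events in a low-degree calculation follows Bandeira et al. (2022), Coja-Oghlan et al. (2022) and Dhawan et al. (2023). Eq. (C.4) is a weighted form of the spread condition from threshold theory (Frankston et al., 2021). Weighting assignments to compensate for unconstrained variables has a precedent in the analysis of survey propagation (Maneva et al., 2007). Here the weights must also have small polynomial degree and sum to one in mean square.
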